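# How median bilinear models spend their rank on extreme values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the unconstrained least-absolute-error fit of a bilinear model of fixed rank to a large two-way table with independent errors and identified medians. Without moment conditions or bounds on the low-rank signal, we prove that, up to an explicit remainder, each multiplicative component serves either the signal or one extreme cell. For identically distributed errors with regularly varying tails of index below two, and tables of comparable dimensions, this determines the global fit to first order and gives the limit law of the number of components taken by extreme cells. The splitting holds at quantile levels in $(1/3,2/3)$ and fails outside $[1/3,2/3]$.

*MSC:* 62H25, 62G35, 62G32, 62J02.

*Keywords:* Bilinear models, heavy tails, least absolute errors, low-rank approximation, quantile regression.

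## 1. Introduction

Bilinear models describe a two-way table by row effects, column effects and a few products of row and column scores (Gabriel, 1978). Factor models and the mortality model of Lee and Carter (1992) belong to this family. To protect the fit against extreme values, Santolino (2021) minimizes the sum of absolute errors over the whole model. He develops calibration methods and reports good results for simulated shocks and for Spanish mortality. His study leaves open what extreme values actually do to this estimator.

It is known that they can do harm. Croux et al. (2003) weight their alternating median regressions because the estimated scores can become leverage points. Song, Woodruff and Zhong (2017) use matrices with isolated huge entries as hard instances for fitting heuristics. A description of the optimum is harder to obtain, since computing it is NP-hard even for one component (Gillis and Vavasis, 2018).

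The statistical theory usually prevents the fit from following an extreme cell. Chen, Dolado and Gonzalo (2021) need no moments, but confine the scores to compact sets, as does Liu (2026). Elsener and van de Geer (2018) use a nuclear-norm penalty over bounded matrices. Shen and Xia (2023) assume incoherence and a moment of order greater than two. Song, Woodruff and Zhong (2019) allow arbitrary low-rank signals. They control the value of the criterion by column selection under a moment of order greater than one, and show that such selection can fail for Cauchy errors. For least squares, the relevant facts come from random matrix theory: the top eigenvalues of a heavy-tailed matrix are generated by its largest entries (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009).

The aim of this article is to describe the unconstrained median fit itself, including the cases in which it is far from the signal. The main contribution is a splitting theorem (Theorem 1). Up to an explicit remainder, a fit with $r$ components is the sum of $K$ single cells and a fit of the signal with $r-K$ components. Nothing is gained by sharing a component between the two tasks. The signal is an arbitrary table of fixed rank. The errors need only be independent, with uniformly identified medians.

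For identically distributed errors with a regularly varying tail of index $\alpha<2$, in tables of comparable dimensions, the remainder is negligible relative to the largest error. Theorem 2 then identifies $K$, the cells and the optimal value. It also shows that the fit reproduces the data exactly along the rows and columns of those cells. Three consequences follow.

- For $1<\alpha<2$, consider a weak, evenly spread interaction with singular values $\sigma_l$. The fit keeps the $r$ largest items of a list made of the absolute errors and the numbers $f(0)\sigma_l^2$, where $f$ is the error density.
- For standard Cauchy errors and a balanced rank-one interaction with entries $\pm1$, the one-component fit recovers the interaction with limiting probability about $0.102$. Otherwise it loses the interaction altogether.
- For $\alpha<1$, a bounded signal and no main effects, the fit is, with probability tending to one, an explicit function of $r$ rows and $r$ columns of the data.

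The model is also used at other quantile levels (Santolino, 2020). The splitting holds for levels in $(1/3,2/3)$, and Theorem 3 shows that it fails outside $[1/3,2/3]$.

Section 2 sets out the model and states the splitting theorem, which is proved in Sections 3 and 4. Section 5 derives its consequences, and Section 6 concludes.

## 2. Bilinear regression model

Consider tables with $I$ rows and $J$ columns. Put $N=IJ$, $m=\min(I,J)$, $n=\max(I,J)$ and $\ell=\log n$. A *line* is a row or a column. Let $\mathcal M_q$ be the set of tables with entries

$$a_i+b_j+\sum_{l=1}^q c_{il}d_{jl}.$$

Either family of main effects, or both, may be omitted throughout. Santolino's model is $\mathcal M_1$ with both families, and the Lee-Carter model omits the $b_j$.

Let $\mathcal X\subset\mathbb R^I$ be the space of constant vectors if the $b_j$ are present, and $\{0\}$ otherwise. Define $\mathcal Z\subset\mathbb R^J$ likewise from the $a_i$. A member of $\mathcal M_q$ is the sum of a matrix with columns in $\mathcal X$, a matrix with rows in $\mathcal Z$, and a matrix of rank at most $q$. For any two subspaces, this description is equivalent to

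$$\mathcal M_q=\{L:\operatorname{rank}(PLQ)\le q\},\tag{1}$$

where $P$ and $Q$ are the orthogonal projections onto $\mathcal X^\perp$ and $\mathcal Z^\perp$. In particular, $\mathcal M_q$ is closed.

For $\tau\in(0,1)$, let $|u|_\tau=|u|+(2\tau-1)u$. This is twice the usual quantile loss, and it equals $|u|$ at the median. Set

$$\lambda_-=2\min(\tau,1-\tau),\qquad \lambda_+=2\max(\tau,1-\tau),\qquad \kappa=\frac{2\lambda_--\lambda_+}{3}.$$

Then $\lambda_-|u|\le|u|_\tau\le\lambda_+|u|$, and $\kappa>0$ exactly when $1/3<\tau<2/3$. Write $\|D\|_\tau=\sum|D_{ij}|_\tau$ and $\|D\|_1=\sum|D_{ij}|$.

We observe $Y=\Theta+E$, where $\Theta\in\mathcal M_s$ is nonrandom and $E=(\varepsilon_{ij})$. The estimator is any

$$\hat\Theta\in\arg\min_{L\in\mathcal M_r}\|Y-L\|_\tau .\tag{2}$$

The integers $r\ge1$ and $s\ge0$ are fixed and need not be equal.

**Assumption A.** The errors are independent and, for a fixed $\gamma>0$, all $t>0$ and all cells,

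$$\mathbb P(\varepsilon_{ij}>t)\le1-\tau-\gamma\min(t,1),\qquad \mathbb P(\varepsilon_{ij}<-t)\le\tau-\gamma\min(t,1).$$

This holds for independent errors from a fixed law with $\tau$-quantile zero and a density that is positive and continuous at zero.

Define

$$\varphi(e,x)=|e-x|_\tau-|e|_\tau=|-x|_\tau-2\min(|e|,|x|)\mathbf 1\{ex>0\}\tag{3}$$

and $g_{ij}(x)=\mathbb E\varphi(\varepsilon_{ij},x)$. Both are $\lambda_+$-Lipschitz in $x$ and vanish at zero. Put

$$\Phi(D)=\sum\varphi(\varepsilon_{ij},D_{ij}),\qquad G(D)=\sum g_{ij}(D_{ij}).$$

Thus (2) minimizes $\Phi(L-\Theta)$. With $\rho(x)=\min(x^2,|x|)$, integration of Assumption A gives $g_{ij}\ge\gamma\rho$. Since $|x|\le\rho(x)/a+a$ for $0<a\le1$,

$$\|D\|_1\le \frac{G(D)}{\gamma a}+aN\qquad(0<a\le1).\tag{4}$$

The population cost of describing the signal with $q$ components is

$$G_q=\min_{B\in\mathcal M_q}G(B-\Theta).$$

Let $M_1\ge M_2\ge\cdots$ be the ordered values of $|\varepsilon_{ij}|_\tau$. For a set $A$ of cells, let $E_A$ equal $E$ on $A$ and zero elsewhere.

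To define the remainder, let $p(t)=\max_{ij}\mathbb P(|\varepsilon_{ij}|>t)$. Choose any $T\ge1$ and $1\le h\le m^{1/4}$ with $Np(T)\le h$, and set

$$\mu=1+\int_0^Tp(t)\,dt,\qquad R=\ell^{13}(T+nh\mu).$$

Limits are taken as $n\to\infty$ with $m\ge\ell^2$. The signal, the error laws, $T$ and $h$ may vary with the size of the table. In Sections 2–4, constants $C$ depend only on $r,s,\tau,\gamma$, and $n$ is taken large.

**Theorem 1.** *Let $1/3<\tau<2/3$ and let Assumption A hold. With probability tending to one, the following statements hold with $\eta=C/\ell$.*

*(a) Every $L\in\mathcal M_r$ can be written as $L=B+E_A+W$, where $A$ has at most $r$ cells, no two in a line, $B\in\mathcal M_{r-|A|}$, and*

$$\Phi(L-\Theta)\ge(1-\eta)G(B-\Theta)-(1+\eta)\|E_A\|_\tau+\frac\kappa2\|W\|_1-R.$$

*(b) For $q=0,\dots,r$,*

$$\min_{L\in\mathcal M_r}\Phi(L-\Theta)\le(1+\eta)G_{r-q}-(M_1+\dots+M_q)+R.$$

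*(c) If $L$ solves (2), the decomposition in (a) can be chosen with the following property. Whenever $(i,j)\in A$ and $|\varepsilon_{ij}|>2\|W\|_1$, the tables $L$ and $Y$ agree on all of row $i$ and all of column $j$.*

## 3. Median bilinear model: approximation of the criterion

Every difference $L-\Theta$ has rank at most $k=r+s+2$. This section compares $\Phi$ with $G$ over all such matrices, however large their entries. The first lemma rests on the familiar fact that a perturbed identity matrix has high rank (see Alon, 2009).

**Lemma 1.** *Let $D$ have rank at most $k$, and let $\nu$ be the number of cells with $|D_{ij}|>t/k$, where $t>0$. Let $F$ be a set of cells with $|D_{ij}|>t$, having at most $d_1$ cells per row and $d_2$ per column. Then $|F|^2\le2kd_1d_2\nu$.*

**Proof.** Call an ordered pair $((i,j),(i',j'))\in F^2$ linked if $|D_{ij'}|>t/k$. There are at most $d_1d_2\nu$ linked pairs. Each cell is linked to itself and to every cell of $F$ in its lines.

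Join two distinct cells if they are linked in some order. The resulting graph has $e$ edges, where $|F|+e\le d_1d_2\nu$. An independent set of size $k+1$ would give a strictly diagonally dominant submatrix of order $k+1$, which is impossible. Turán's theorem therefore gives $|F|^2\le k(|F|+2e)$. ■

For the next lemma, let $\xi_{ij}$ be independent Bernoulli variables with means at most $p$. Put

$$\Omega(D)=\{(i,j):D_{ij}>1\},\qquad \nu(D)=\#\{(i,j):|D_{ij}|>1/k\},\qquad X(D)=\sum_{\Omega(D)}(\xi_{ij}-\mathbb E\xi_{ij}).$$

The proof uses degree and discrepancy bounds of the kind common for sparse random graphs (Feige and Ofek, 2005).

**Lemma 2.** *With probability at least $1-Cn^{-2}$, every $D$ of rank at most $k$ satisfies*

$$|X(D)|\le C\sqrt{n\ell\,\nu(D)}\qquad\text{and}\qquad |X(D)|\le\nu(D)/\ell+C\ell^{11}(1+np).$$

**Proof.** By Warren (1968), $N$ real polynomials of degree at most two in $v\le N$ variables have at most $(8eN/v)^v$ sign patterns without zeros. Apply this to the polynomials $D_{ij}-1$, with $D$ written as a product of factors having $v=k(I+J)$ entries in total. Zeros can be removed by shrinking $D$ slightly. Hence there are at most $\exp(Cn\ell)$ sets $\Omega(D)$. Hoeffding's inequality, a union bound and $|\Omega(D)|\le\nu(D)$ give the first bound.

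The first bound implies the second if $p\ge\ell^{-8}$. Suppose therefore that $p<\ell^{-8}$.

A sum of independent Bernoulli variables with mean at most $x$ exceeds $2x+y$ with probability at most $e^{-y}$. So, outside an event of probability $Cn^{-2}$:

- every line contains at most $d=2np+3\ell$ ones;
- every $u\times v$ submatrix contains at most $2puv+3(u+v)\ell$ ones.

If such a submatrix contains more than $4puv$ ones, their number is at most $12\ell\max(u,v)$, and also at most $d\min(u,v)$. In all cases their number is at most

$$4puv+\sqrt{12\ell d\,uv}.\tag{5}$$

Let $F$ be the set of ones in $\Omega(D)$, write $\nu=\nu(D)$, and suppose $F\ne\emptyset$. Group the rows by the dyadic interval containing their number of cells of $F$, and do the same for the columns. There are at most $2\ell$ groups of each kind. Some pair of groups, with counts in $[d_1,2d_1)$ and $[d_2,2d_2)$, contains a set $F'\subset F$ with $|F'|\ge|F|/(4\ell^2)$.

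These groups have $u\le|F|/d_1$ rows and $v\le|F|/d_2$ columns. By Lemma 1, $|F'|^2\le8kd_1d_2\nu$, and therefore $uv\le128k\ell^4\nu$. Now (5) gives

$$|F|\le C\ell^6p\nu+C\ell^5\sqrt{(1+np)\nu}\le\nu/\ell+C\ell^{11}(1+np).$$

Finally, $|X(D)|\le\max(|F|,p\nu)$. ■

Let $\chi(e,x)=(\min(|e|,|x|)-T)_+\mathbf 1\{ex>0\}$. This vanishes unless $|e|>T$.

**Proposition 1.** *With probability at least $1-C/\ell$, every $D$ of rank at most $k$ satisfies*

$$\Big|\Phi(D)-G(D)+2\sum\chi(\varepsilon_{ij},D_{ij})\Big|\le \frac C\ell\,G(D)+\ell^{12}(T+n\mu).$$

**Proof.** For $t>0$, let $\nu_t=\nu(D/t)$ and

$$X_t^\pm(D)=\sum_{\pm D_{ij}>t}\big(\mathbf 1\{\pm\varepsilon_{ij}>t\}-\mathbb P(\pm\varepsilon_{ij}>t)\big).$$

By (3),

$$\Phi(D)-G(D)=-2\int_0^\infty(X_t^++X_t^-)\,dt.\tag{6}$$

Define

$$Z_t^\pm=\sup_{\operatorname{rank}D\le k}\big(|X_t^\pm(D)|-\min(t,1)\nu_t/\ell\big)_+ .$$

This is a maximum over a finite collection of pairs $(\Omega,\nu)$ that does not depend on $t$. It is therefore measurable, and it is at most $N$. Lemma 2, applied to $\pm D/t$, gives

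$$\mathbb EZ_t^\pm\le Cn\ell^2/t\quad(t\le1),\qquad \mathbb EZ_t^\pm\le C\ell^{11}(1+np(t))\quad(t>1).$$

Use the bound $N$ for $t<1/n$ and integrate. By Markov's inequality, with probability at least $1-C/\ell$,

$$2\int_0^T(Z_t^++Z_t^-)\,dt\le\ell^{12}(T+n\mu).$$

Moreover, $\int_0^\infty\min(t,1)\nu_t\,dt\le k^2\sum\rho(D_{ij})\le CG(D)$. This bounds the part of (6) with $t\le T$.

For $t>T$, the indicators in $X_t^++X_t^-$ integrate to $\sum\chi(\varepsilon_{ij},D_{ij})$. The probabilities integrate to at most $p(T)\sum(|D_{ij}|-T)_+$. This is at most $CG(D)/\ell$, because $T\ge1$ and $p(T)\le h/N\le1/\ell$. ■

## 4. Median bilinear model: splitting of the rank

### 4.1. A deterministic inequality

Let $H$ be a set of cells, no two in a line. The *core* is the subtable left after deleting all lines through $H$. The cells outside both $H$ and the core are the *arms*. Define the $\lambda_+$-Lipschitz function

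$$\Psi(D)=\sum_H\varphi(\varepsilon_{ij},D_{ij})+\sum_{\rm arms}|-D_{ij}|_\tau+\sum_{\rm core}g_{ij}(D_{ij}).$$

**Lemma 3.** *Let $\kappa>0$, and suppose that $\Theta$ vanishes outside the core. Define $\mathcal M_q$ by (1), for subspaces $\mathcal X,\mathcal Z$ whose vectors vanish at the rows and columns of $H$, respectively. Then every $L\in\mathcal M_q$ can be written as $B+E_A+W$, where $A\subset H$, $|A|\le q$, the table $B\in\mathcal M_{q-|A|}$ vanishes outside the core, and*

$$\Psi(L-\Theta)\ge G(B-\Theta)-\|E_A\|_\tau+\kappa\|W\|_1 .$$

**Proof.** We use induction on $|H|$. If $H$ is empty, take $B=L$. Otherwise, suppose $(1,1)\in H$ and write

$$L=\begin{pmatrix}z&x^\top\\ y&L'\end{pmatrix},\qquad w=\|x\|_1+\|y\|_1 .$$

Primes refer to the table without its first row and column. We have

$$\Psi(L-\Theta)\ge\varphi(\varepsilon_{11},z)+\lambda_-w+\Psi'(L'-\Theta').\tag{7}$$

Since $P=\operatorname{diag}(1,P')$ and $Q=\operatorname{diag}(1,Q')$, the table $L'$ belongs to $\mathcal M'_q$. If $z\ne0$, the rank formula for a Schur complement gives

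$$\operatorname{rank}(PLQ)=1+\operatorname{rank}(P'L''Q'),\qquad L''=L'-yx^\top/z.$$

In that case $q\ge1$ and $L''\in\mathcal M'_{q-1}$.

*Case $|z|\le w/2$.* The first two terms on the right of (7) sum to at least

$$(\lambda_--\lambda_+/2)w=\tfrac32\kappa w\ge\kappa(|z|+w).$$

Apply the induction hypothesis to $L'$. Take $A=A'$, and let $B$ be $B'$ bordered by zeros. Then $\|W\|_1=|z|+w+\|W'\|_1$, and the inequality follows.

*Case $|z|>w/2$.* Here $\|L'-L''\|_1\le w^2/(4|z|)\le w/2$. By (7) and the Lipschitz property,

$$\Psi(L-\Theta)\ge-|\varepsilon_{11}|_\tau+\lambda_-|\varepsilon_{11}-z|+\tfrac32\kappa w+\Psi'(L''-\Theta').$$

Apply the induction hypothesis to $L''$. Take $A=A'\cup\{(1,1)\}$, and border $B'$ by zeros. Then $\|W\|_1\le|\varepsilon_{11}-z|+\frac32w+\|W'\|_1$. Since $\kappa\le\lambda_-$, the inequality follows again. ■

### 4.2. Proof of Theorem 1

*Step 1: the extreme cells.* Take $H=\{(i,j):|\varepsilon_{ij}|>T\}$. Its expected size is at most $h$. The expected number of pairs of its cells in a common line is at most $2nNp(T)^2\le2h^2/m$, which tends to zero. So, with probability tending to one, $|H|\le h\ell$, no two cells of $H$ share a line, and the bound of Proposition 1 holds.

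By (3), in every cell,

$$g_{ij}(x)\ge|-x|_\tau-2\mu-2p(T)(|x|-T)_+\ge|-x|_\tau-2\mu-Cg_{ij}(x)/\ell .$$

Also $|-x|_\tau-2\chi(e,x)\ge\varphi(e,x)$. Apply these inequalities to the cells outside the core, of which there are at most $2nh\ell$. Proposition 1 then gives

$$\Phi(D)\ge\Psi(D)-CG(D)/\ell-R/2\qquad(\operatorname{rank}D\le k).\tag{8}$$

*Step 2: a change of coordinates.* We remove the signal and the main effects from the lines through $H$ by a map close to the identity. The tool is an Auerbach basis, which is standard in $\ell_1$ regression (see Dasgupta et al., 2009).

Let $\mathcal U$ be the sum of $\mathcal X$ and the column space of $\Theta$. Its dimension is at most $s+2$. By Auerbach's lemma, $(\mathcal U,\|\cdot\|_1)$ has a basis of unit vectors whose coordinate functionals have norm one. Let $x_i$ be the sum of the absolute $i$th entries of these vectors. The $x_i$ are nonrandom, $\sum x_i\le s+2$, and

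$$|u_i|\le x_i\|u\|_1\qquad(u\in\mathcal U).$$

Let $I_H$ be the set of rows meeting $H$, and put $\delta=m^{-1/2}$. Each row belongs to $I_H$ with probability at most $h/I\le m^{-3/4}$. Hence $\sum_{i\in I_H}x_i\le\delta/2$ with probability tending to one. On this event,

$$|u_i|\le2x_i\sum_{i'\notin I_H}|u_{i'}|\qquad(u\in\mathcal U).$$

For each $i\in I_H$, the Hahn–Banach theorem gives a vector $\omega_i$, vanishing on $I_H$, with $\|\omega_i\|_\infty\le2x_i$ and $\omega_i^\top u=u_i$ for all $u\in\mathcal U$. With $e_i$ the coordinate vectors, put

$$\Lambda=\sum_{i\in I_H}e_i\omega_i^\top,\qquad S_1=\mathrm{Id}-\Lambda.$$

Then $\Lambda^2=0$, $S_1^{-1}=\mathrm{Id}+\Lambda$, and $\|\Lambda v\|_1\le\delta\|v\|_1$. On $\mathcal U$, the map $S_1$ sets the coordinates in $I_H$ to zero. It fixes $e_i$ for every $i\in I_H$.

Construct $S_2$ in the same way from $\mathcal Z$ and the row space of $\Theta$. Define $\mathcal TD=S_1DS_2^\top$. This map fixes $E_A$ for $A\subset H$, and

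$$\|\mathcal TD-D\|_1\le3\delta\|D\|_1\le CG(D)/\ell+3n\ell .\tag{9}$$

The last inequality is (4) with $a=\delta\ell\le1$.

The table $\mathcal T\Theta$ vanishes outside the core. Moreover, $\mathcal T$ maps each $\mathcal M_q$ onto the corresponding model for the subspaces $S_1\mathcal X$ and $S_2\mathcal Z$. The hypotheses of Lemma 3 therefore hold after the transformation.

*Step 3: proof of (a).* Lemma 3 gives $\mathcal TL=\tilde B+E_A+\tilde W$. Put $B=\mathcal T^{-1}\tilde B\in\mathcal M_{r-|A|}$, $W=\mathcal T^{-1}\tilde W$ and $D=L-\Theta$. Then $L=B+E_A+W$ and

$$\Psi(\mathcal TD)\ge G(\mathcal T(B-\Theta))-\|E_A\|_\tau+\kappa(1-3\delta)\|W\|_1 .$$

Use (9) to remove $\mathcal T$ from both sides, and apply (8). This gives

$$\Phi(D)\ge(1-C/\ell)G(B-\Theta)-\|E_A\|_\tau+\kappa(1-3\delta)\|W\|_1-CG(D)/\ell-R .$$

Since $G(D)\le G(B-\Theta)+C\|E_A\|_\tau+2\|W\|_1$, part (a) follows.

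*Step 4: proof of (b).* Choose a nonrandom $B\in\mathcal M_{r-q}$ attaining $G_{r-q}$, and put $D=B-\Theta$. Since $\chi\ge0$, Proposition 1 gives

$$\Phi(D)\le(1+C/\ell)G_{r-q}+R/2 .$$

The expectation of $\sum_H|D_{ij}|$ is at most $p(T)\|D\|_1$, and $p(T)/\delta\to0$. With probability tending to one, this sum is therefore at most $\delta\|D\|_1\le CG_{r-q}/\ell+n\ell$.

Among the cells carrying $M_1,\dots,M_q$, take those in $H$ and replace $B_{ij}$ there by $Y_{ij}$. The new table belongs to $\mathcal M_r$. Its criterion is smaller by at least

$$M_1+\dots+M_q-2qT-2\sum_H|D_{ij}|.$$

This proves (b).

*Step 5: proof of (c).* Use the decomposition of Step 3, and put $v=S_2^\top e_j$. By construction,

$$Qv=v,\qquad\|v\|_\infty\le1,\qquad E_Av=\varepsilon_{ij}e_i,\qquad Bv=S_1^{-1}\tilde Be_j=0 .$$

Thus $u=Lv=\varepsilon_{ij}e_i+Wv$ satisfies $|u_i|>2\sum_{i'\ne i}|u_{i'}|$.

For every $w\in\mathbb R^J$, we have $P(L+uw^\top)Q=PLQ(\mathrm{Id}+vw^\top Q)$. Hence $L+uw^\top\in\mathcal M_r$. Suppose that some cell $(i,j')$ has residual $z\ne0$, and add $(z/u_i)u$ to column $j'$. This saves at least $\lambda_-|z|$ in that cell. It costs at most $\lambda_+|z|/2<\lambda_-|z|$ in the other cells, which contradicts optimality. The argument for column $j$ is symmetric. ■

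## 5. Results

### 5.1. Errors with infinite variance

**Assumption B.** The ratio $n/m$ is bounded. The errors have a common fixed law, and $t\mapsto\mathbb P(|\varepsilon|_\tau>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$.

Choose $b_N$ with $N\mathbb P(|\varepsilon|_\tau>b_N)\to1$. Then $b_N=N^{1/\alpha+o(1)}$, and

$$b_N^{-1}(M_1,\dots,M_{r+1})\xrightarrow{d}(\Gamma_1^{-1/\alpha},\dots,\Gamma_{r+1}^{-1/\alpha}),\tag{10}$$

where the $\Gamma_l$ are the arrival times of a unit-rate Poisson process (Resnick, 1987). Define

$$V_q=G_{r-q}-(M_1+\dots+M_q),\qquad q=0,\dots,r,$$

and let $K$ be the smallest index that minimizes $V_q$.

**Theorem 2.** *Let $1/3<\tau<2/3$ and let Assumptions A and B hold. Suppose that $G_r=O(b_N)$, which is automatic if $s\le r$. Then*

$$\min_{L\in\mathcal M_r}\|Y-L\|_\tau=\|E\|_\tau+V_K+o_P(b_N).\tag{11}$$

*Let $A$ be the set of cells carrying $M_1,\dots,M_K$. With probability tending to one, every solution of (2) agrees with $Y$ on all lines through $A$, and has the form*

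$$\hat\Theta=B+E_A+W,\qquad B\in\mathcal M_{r-K}.$$

*Uniformly over the solutions, $G(B-\Theta)=G_{r-K}+o_P(b_N)$ and $\|W\|_1=o_P(b_N)$.*

*If, in addition, $G_q/b_N\to\zeta_q\in[0,\infty]$ for each $q\le r$, then*

$$K\xrightarrow{d}\arg\min_{0\le q\le r}\Big\{\zeta_{r-q}-\sum_{l\le q}\Gamma_l^{-1/\alpha}\Big\}.$$

**Proof.** Fix $0<\beta<\min(1/8,\,1/\alpha-1/2)$. Take $h=N^\beta$ and $T=N^{(1-\beta/2)/\alpha}$. These values are admissible for large $N$, and $\mu\le N^{(1/\alpha-1)_++o(1)}$. Since $n=O(\sqrt N)$, we obtain $R=o(b_N)$.

Let $\hat\Theta=B+E_{A'}+W$ be the decomposition in Theorem 1. Part (a), together with part (b) for $q=0$, gives $G(B-\Theta)=O_P(b_N)$. Also $G_{r-K}\le G_r+rM_1=O_P(b_N)$, because $V_K\le V_0$. Now use part (b) with index $K$. Writing $q=|A'|$, we get

$$[G(B-\Theta)-G_{r-q}]+[M_1+\dots+M_q-\|E_{A'}\|_\tau]+[V_q-V_K]+\frac\kappa2\|W\|_1\le o_P(b_N).\tag{12}$$

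All four terms are nonnegative, so each is $o_P(b_N)$. Parts (a) and (b) then give (11).

For $q<q'$, the difference $V_q-V_{q'}$ is a nonrandom number plus $M_{q+1}+\dots+M_{q'}$. By (10), this sum divided by $b_N$ has a continuous limit law, so its distribution function converges uniformly. Consequently $|V_q-V_{q'}|/b_N$ is bounded away from zero in probability. The same holds for $(M_l-M_{l+1})/b_N$ when $l\le r$.

Therefore (12) forces $|A'|=K$, and then $A'=A$, with probability tending to one. Since $\|W\|_1=o_P(M_r)$, part (c) gives the exact agreement with $Y$. The limit law follows from (10), because the limiting minimizer is almost surely unique. ■

### 5.2. Finite mean: components compete with cells

**Corollary 1.** *Let $1/3<\tau<2/3$, and let Assumptions A and B hold with $1<\alpha<2$. Suppose that the errors have a density $f$ that is positive and continuous at zero. Let $P\Theta Q=\sum_{l\le s}\sigma_lu_lv_l^\top$ be a singular value decomposition, in decreasing order, with*

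$$\sigma_1^2=O(b_N),\qquad\|u_l\|_\infty=O(I^{-1/2}),\qquad\|v_l\|_\infty=O(J^{-1/2}).$$

*Then*

$$G_q=f(0)\sum_{l>q}\sigma_l^2+o(b_N),\tag{13}$$

*and Theorem 2 applies. With probability tending to one, $K$ is the number of terms $M_l$ among the $r$ largest of*

$$f(0)\sigma_1^2,\dots,f(0)\sigma_s^2,\ M_1,\dots,M_r .$$

*In particular, if $s=r$ and $f(0)\sigma_r^2/b_N\to x>0$, then $\mathbb P(K=0)\to\exp(-x^{-\alpha})$.*

**Proof.** Main effects do not change $G_q$, so assume $\Theta=P\Theta Q$. Each singular component has entries of order at most $\sqrt{b_N/N}$, which tends to zero. The common function $g=g_{ij}$ satisfies $g(x)\sim f(0)x^2$ at zero. Truncating the singular value decomposition gives the upper bound in (13).

For the lower bound, let $B$ attain $G_q$, put $D=B-\Theta$, and fix $t>0$. Since $G(D)=O(b_N)=o(N)$, only $o(N)$ cells have $|D_{ij}|>t/k$. By Lemma 1, a maximal family of cells with $|D_{ij}|>t$, no two in a line, has $o(m)$ members. Delete their lines, and use primes for the remaining table. All its entries satisfy $|D_{ij}|\le t$, so

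$$G_q\ge f_t\operatorname{dist}_F(\Theta',\mathcal M_q')^2,\qquad f_t=\inf_{0<|x|\le t}g(x)/x^2,$$

where distances are in the Frobenius norm.

A nearest point to $\Theta'$ in $\mathcal M'_q$ has squared norm $O(b_N)$. Extend it by filling each deleted row with the average retained row, and then doing the same for columns. The extension lies in $\mathcal M_q$. On the deleted cells, both the extension and $\Theta$ have squared norm $o(b_N)$. By (1) and the Eckart–Young theorem,

$$\operatorname{dist}_F(\Theta',\mathcal M_q')^2\ge\sum_{l>q}\sigma_l^2-o(b_N).$$

Letting $t\downarrow0$ proves (13).

Set $\sigma_l=0$ for $l>s$. Up to a term independent of $q$ and an error $o(b_N)$,

$$-V_q=f(0)\sum_{l\le r-q}\sigma_l^2+\sum_{l\le q}M_l .$$

The remaining claims follow from the separation of the $V_q$ and from (10). ■

Thus a component competes with the largest error when its singular value is of order $\sqrt{b_N}$. For comparison, least squares faces a noise matrix whose largest singular value is at least $\max|\varepsilon_{ij}|$, which is of order $b_N$.

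### 5.3. Cauchy tails: the probability of losing the interaction

**Corollary 2.** *Let $\tau=1/2$ and $s=1$, and let Assumptions A and B hold. Suppose that $t\,\mathbb P(|\varepsilon|>t)\to c$ and $G_0/N\to\bar g$, with $c,\bar g\in(0,\infty)$. Then $K\in\{r-1,r\}$ with probability tending to one, and*

$$\mathbb P(K=r-1)\to e^{-c/\bar g}\sum_{l=0}^{r-1}\frac{(c/\bar g)^l}{l!}.$$

*On $\{K=r-1\}$, the signal is recovered: $\|\hat\Theta-E_A-\Theta\|_1=o_P(N)$. On $\{K=r\}$, the table $\hat\Theta-E_A$ is within $o_P(N)$, in $\|\cdot\|_1$, of a table with no interaction.*

**Proof.** Here $b_N\sim cN$, and $G_q=0$ for $q\ge1$. Hence $K=r-1$ if $0<M_r\le G_0$, and $K=r$ if $M_r>G_0$. The number of absolute errors exceeding $G_0$ is binomial, with mean tending to $c/\bar g$. Apply Theorem 2 and (4). ■

For an example, take standard Cauchy errors and an interaction $c_id_j$ in which both score vectors have equally many entries $+1$ and $-1$. Then $g'(x)=(2/\pi)\arctan x$, and the matrix $(g'(-c_id_j))$ has zero row and column sums. By convexity, the true main effects attain $G_0$. Thus $\bar g=g(1)=1/2-(\log2)/\pi$, and

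$$c/\bar g=\frac{4}{\pi-2\log2}\approx2.279 .$$

The limiting probability of recovery is about $0.102$ with the correct single component. It rises to $0.336$ with two components and $0.602$ with three, because the surplus components absorb extreme cells.

### 5.4. Heavier tails: an exact formula

**Corollary 3.** *In Theorem 2, let $\alpha<1$ and let the entries of $P\Theta Q$ be uniformly bounded. Then $K=r$ with probability tending to one. If the model has no main effects, then, with probability tending to one, the solution of (2) is unique and equals*

$$\hat\Theta=Y_{\cdot,J_A}\,(Y_{I_A,J_A})^{-1}\,Y_{I_A,\cdot},$$

*where $I_A$ and $J_A$ are the rows and columns of the cells carrying $M_1,\dots,M_r$.*

**Proof.** We have $G_0=O(N)=o(b_N)$, so $K=r$ with probability tending to one. Without main effects, $\mathcal M_0=\{0\}$ and $\hat\Theta=E_A+W$. The block $\hat\Theta_{I_A,J_A}$ is then strictly diagonally dominant after a permutation, and hence invertible. A matrix of rank $r$ is determined, through the displayed identity, by the lines of an invertible $r\times r$ block. On those lines $\hat\Theta=Y$. ■

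### 5.5. Other quantile levels

At more extreme levels, one component can serve the signal and an extreme cell at the same time.

**Theorem 3.** *Let $\tau\in(0,1)\setminus[1/3,2/3]$ and $r=s=1$, with any choice of main effects. There are signals, and errors satisfying Assumptions A and B, such that for some $c>0$,*

$$\liminf\mathbb P\Big(\min_{L\in\mathcal M_1}\Phi(L-\Theta)\le V_K-cb_N\Big)>0 .$$

*In particular, (11) fails.*

**Proof.** By changing signs, assume $\tau>2/3$. Take square tables. Choose a continuous error law that satisfies Assumption A, is bounded below, and has $\mathbb P(\varepsilon>t)\sim t^{-1/2}$. Then $b_N\sim\lambda_+N^2$.

Let $u=\lfloor(1-\tau)n\rfloor$. Let $\Theta$ equal $\theta=N^2/u^2$ on the leading $u\times u$ block and zero elsewhere.

Put $z_i=1$ for $i\le u$, and $z_i=-u/(n-u)$ otherwise. The matrix $Z=\lambda_+zz^\top$ has zero line sums, and its entries lie in $[-\lambda_-,\lambda_+]$. For every $B\in\mathcal M_0$,

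$$\|\Theta-B\|_\tau\ge\sum Z_{ij}(\Theta_{ij}-B_{ij})=\lambda_+N^2 .$$

By (3), for every $0<a<1$,

$$g(x)\ge|-x|_\tau-C\sqrt{|x|}\ge(1-a)|-x|_\tau-C'/a,$$

with constants depending on the error law and $\tau$. Hence $G_0\ge(\lambda_+-o(1))N^2$.

Choose $\beta>1$ with $2\lambda_-\sqrt\beta<\lambda_+$. With probability bounded away from zero, the largest error $e$ lies in the leading block and satisfies $N^2\le e\le\beta N^2$. On this event,

$$V_K=\min(0,G_0-\lambda_+e)\ge-\lambda_+e+(\lambda_+-o(1))N^2 .$$

Multiply the row and the column of $\Theta$ through that cell by $t=\sqrt{1+e/\theta}$. The resulting table $L$ has rank one and fits that cell exactly. Since $t-1\le\sqrt{e/\theta}$, formula (3) gives

$$\Phi(L-\Theta)\le-\lambda_+e+2\lambda_-u\theta(t-1)\le-\lambda_+e+2\lambda_-\sqrt\beta\,N^2 .$$

Comparison of the last two displays proves the theorem. ■

### 5.6. Winsorized data

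Theorem 1 also provides a safeguard that requires no change to the calibration problem. Let $1/3<\tau<2/3$ and $s\le r$, and assume only Assumption A. Suppose that $\max|\Theta_{ij}|\le c_N$, where $c_N\ge1$ and $\ell^{13}c_N/m\to0$. Clip the observations to $[-c_N,c_N]$ before solving (2).

The new errors satisfy Assumption A and are bounded by $2c_N$, so we may take $T=2c_N$ and $h=1$. Parts (a) and (b) give

$$G(\hat\Theta-\Theta)\le C(M_1+R)\le C\ell^{13}nc_N$$

with probability tending to one. By (4), whatever the original tails,

$$N^{-1}\|\hat\Theta-\Theta\|_1=O_P\big(\sqrt{\ell^{13}c_N/m}\big).$$

## 6. Conclusions

For the infinite-variance errors of Section 5, the unconstrained median bilinear fit follows a simple rule. Giving $q$ components to the largest errors saves $M_1+\dots+M_q$ and leaves a population cost $G_{r-q}$. To first order, the fit chooses the best of these $r+1$ options. Each component given to an extreme cell leaves a visible trace, namely a full row and a full column of zero residuals. Surplus components can protect the signal, and winsorizing at a suitable level gives consistency whatever the tails.

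The description of the estimator concerns global minimizers. An alternating algorithm may stop elsewhere, although Theorem 1(a) applies to its output too. The levels $\tau=1/3$ and $\tau=2/3$ are not settled here. Nor do the results cover dependent shocks, such as a pandemic that affects all ages in one year.
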